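# How many colourings can be planted silently?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix $k\ge3$ and suppose that we are handed $r$ independent, uniformly random maps $[n]\to[k]$. We ask for a graph that each of these maps colours properly and whose distribution is as close as possible to that of $G(n,m)$, where $m=\lceil dn/2\rceil$. The running time is not restricted. For every fixed $d$ below the condensation threshold and $r\sim c\ln n$ we determine the limit of the optimal total variation distance, except at explicit critical values $c_3<c_5<\cdots$ and at their limit $c_\infty=1/\ln\frac k{k-1}$. The distance tends to zero if $c<c_3=3/\ln\frac{k^2}{(k-1)(k-2)}$. Beyond $c_l$ the cycles of odd length $l$ have to be given up, and as long as $c<c_\infty$ nothing else is lost. For $c>c_\infty$ the distance tends to one. The range of $d$ is best possible: above the condensation threshold the distance tends to one for some $c<c_\infty$.

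## 1. Introduction

### 1.1. Background and motivation

Let $G(n,m)$ be the uniformly random graph on $[n]$ with $m=\lceil dn/2\rceil$ edges, where $d>0$ is fixed. Write $Z_k(G)$ for the number of $k$-colourings of $G$. The *condensation threshold* $d_{k,\mathrm{cond}}$ is the average degree up to which $Z_k(G(n,m))^{1/n}$ converges in probability to $k(1-1/k)^{d/2}$. It was located in [6, 9], and it equals $(2k-1)\ln k-2\ln2+o_k(1)$.

The usual way to produce a random graph together with a colouring is to *plant* the colouring. One first colours the vertices at random and then inserts $m$ random bichromatic edges. Achlioptas and Coja-Oghlan [1] showed how to transfer exponentially unlikely events from this model to $G(n,m)$; see also [10]. Bapst, Coja-Oghlan and Efthymiou [5] strengthened the connection to contiguity, which they called *silent planting*. They did so by tracing the fluctuations of $\ln Z_k$ to short cycles. The limiting distribution of $Z_k$ was later found by Raßmann [13] and, for all $k\ge3$ and $d<d_{k,\mathrm{cond}}$, by Coja-Oghlan, Kapetanopoulos and Müller [8].

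These planting results concern one colouring. How many independent colourings can a random graph carry without giving them away?

### 1.2. Planting schemes

The obvious procedure inserts $m$ random edges that are bichromatic under all $r$ colourings. It is not perfect even for $r=1$. By [5, Lemma 4.1] it multiplies the mean number of $l$-cycles by $1+\delta_l+o(1)$, where $\delta_l=(-1)^l(k-1)^{1-l}$. For fixed $r$ the same calculation gives the factor $(1+\delta_l)^r$, so the distortion grows with $r$.

We therefore allow any procedure. An *$r$-fold planting scheme* is a randomised map that receives $\sigma_1,\dots,\sigma_r:[n]\to[k]$ and returns a graph on $[n]$ of which every $\sigma_i$ is a $k$-colouring. Its *output* is the random graph obtained when the $\sigma_i$ are independent and uniform. Let $\Delta_k(n,m,r)$ be the least total variation distance between the output of such a scheme and $G(n,m)$.

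There is an equivalent geometric description. Give each vertex $v$ the *label* $(\sigma_1(v),\dots,\sigma_r(v))$, and call two labels *compatible* if they differ in every coordinate. Let $H$ be the graph that joins vertices with compatible labels. Then $1-\Delta_k(n,m,r)$ is the largest probability of the event $G(n,m)\subseteq H$ under a coupling of the two graphs.

### 1.3. Results

For odd $l\ge3$ define
$$c_l=\frac{l}{\ln\dfrac{k^l}{(k-1)^l-(k-1)}},\qquad\text{and let}\qquad c_\infty=\frac1{\ln\frac k{k-1}}.$$
Then $c_3<c_5<\cdots$ and $c_l\to c_\infty$. For $c<c_\infty$ let $\mathcal L(c)$ be the finite set of odd $l\ge3$ with $c_l\le c$.

**Theorem 1.1.** *Let $k\ge3$ and $0<d<d_{k,\mathrm{cond}}$. Suppose that $r/\ln n\to c\in[0,\infty)$, where $c\notin\{c_3,c_5,\dots\}\cup\{c_\infty\}$. Then*
$$\lim_{n\to\infty}\Delta_k(n,m,r)=\begin{cases}1-\exp\Big(-\sum_{l\in\mathcal L(c)}\dfrac{d^l}{2l}\Big)&\text{if }c<c_\infty,\\[2mm] 1&\text{if }c>c_\infty.\end{cases}$$

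Thus $(c_3-o(1))\ln n$ independent colourings can be planted so that no test does asymptotically better than guessing. The critical values do not depend on $d$. For $k=3$ we have $c_3\approx1.995$, $c_5\approx2.390$ and $c_\infty\approx2.466$.

If we only ask for contiguity, then the threshold is $c_\infty$, and this fact characterises the condensation threshold.

**Theorem 1.2.** *Let $k\ge3$ and suppose that $r/\ln n\to c\in[0,\infty)$.*

1. *If $0<d<d_{k,\mathrm{cond}}$ and $c<c_\infty$, then some $r$-fold planting scheme has an output within total variation distance $o(1)$ of $G(n,m)$ conditioned on having no cycle with length in $\mathcal L(c)$. In particular, every property that $G(n,m)$ has w.h.p. holds w.h.p. for the output.*
2. *If $d>d_{k,\mathrm{cond}}$, then there is $c^*=c^*(d,k)<c_\infty$ such that $\Delta_k(n,m,r)\to1$ whenever $c>c^*$.*

These are existence results. We do not claim that the scheme runs in polynomial time.

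### 1.4. Discussion and further related work

Several solutions have been planted in random $k$-SAT by Achlioptas, Jia and Moore [2] and by Ahmadi et al. [3]. Zhou [14] asks informally how many solutions can be hidden in model RB. We are not aware of earlier work that optimises over all schemes in total variation.

Couplings that place a binomial random graph inside a high-dimensional spherical random geometric graph are due to Liu, Mohanty, Schramm and Yang [12] and to Bangachev and Bresler [4]. Theorem 1.1 gives a sharp threshold for such a coupling in the geometry of colourings, where the dimension $r$ is logarithmic. As in [12], we study one vertex at a time.

The known limit law for $Z_k$ does not suffice for this. We need the effect of *every* vertex outside the short cycles on $Z_k$, with relative error $o(1/r)$. We also need to exclude polynomially large sets of strongly correlated vertices. For the latter we prove that below $d_{k,\mathrm{cond}}$ the covariance matrix of a random colouring has operator norm $n^{o(1)}$ w.h.p. (Lemma 4.1).

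Both estimates rest on exponential concentration of overlaps, combined with a truncation on graphs. For pairs of colourings this approach was developed by Chen, Wang and Zhang [7] and by Li, Shao, Shi and Yang [11]. We need any fixed number of colourings, so we include a proof. It uses the planting argument of [1] and the passage to positive temperature from [6].

### 1.5. Preliminaries and notation

We identify the colours with $\mathbb Z_k$ and put $\zeta=e^{2\pi i/k}$, $z=1/(k-1)$ and $\theta=-z$. For colours $a,a'$ let
$$T(a,a')=(1+z)\mathbf 1\{a\ne a'\},\qquad\eta(a,a')=T(a,a')-1.$$
For a multigraph $G$ on $[n]$ with $e(G)$ edges let
$$Y(G)=\frac{Z_k(G)}{k^n(1-1/k)^{e(G)}}=k^{-n}\sum_\sigma\prod_{uv\in G}T(\sigma_u,\sigma_v).$$
Adding an edge multiplies $Y$ by at most $2$. We write $\langle\,\cdot\,\rangle_G$ for the average over independent uniform $k$-colourings of $G$. Any expression with a factor $Y(G)=0$ is read as zero.

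**Theorem 1.3** ([8, Theorems 1.3, 2.5 and 2.6]). *Let $k\ge3$. Then $d_{k,\mathrm{cond}}\le(k-1)^2$. If $0<d<d_{k,\mathrm{cond}}$, then for the binomial random graph, $Y(G(n,d/n))$ converges in distribution to an almost surely positive random variable. If $d>d_{k,\mathrm{cond}}$, then there is $\varepsilon>0$ such that $Y(G(n,m))\le e^{-\varepsilon m}$ w.h.p.*

In [8] the last statement is given for $\mathrm{Po}(dn/2)$ edges with exponentially small error probability, so we may condition on there being $m$ edges.

Let $\mathcal G$ be the multigraph in which each pair of distinct vertices independently receives $\mathrm{Po}(d/n)$ edges. Its underlying simple graph is within distance $o(1)$ of $G(n,d/n)$. Hence for $d<d_{k,\mathrm{cond}}$,
$$d\theta^2<1\qquad\text{and}\qquad Y(\mathcal G)\ge1/\ln n\quad\text{w.h.p.}\tag{1.1}$$
The maximum degree of $\mathcal G$ is $o(\ln n)$ w.h.p. In both $\mathcal G$ and $G(n,m)$ the numbers of $l$-cycles, $l\ge 3$, converge jointly to independent $\mathrm{Po}(d^l/2l)$ variables.

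For $B\subseteq[n]$ we obtain $G-B$ by deleting the edges that meet $B$, keeping all vertices. For fixed $B$, the graph $\mathcal G-B$ is distributed as $\mathcal G$ conditioned on all vertices of $B$ being isolated. Therefore
$$\mathbb E f(\mathcal G-B)\le e^{d|B|}\,\mathbb Ef(\mathcal G)\qquad\text{for all }f\ge0.\tag{1.2}$$
Distances between distributions are total variation distances.

## 2. Outline of the proof

Except when proving lower bounds on $\Delta_k$, we assume that $0<d<d_{k,\mathrm{cond}}$, that $0<c<c_\infty$ and that $r=\lfloor c\ln n\rfloor$. This loses nothing, because we can increase $c$ slightly without changing $\mathcal L(c)$, and a scheme can generate additional maps itself. Put
$$p=(1-1/k)^r,\qquad\gamma=1-c/c_\infty,\qquad L=\lceil\sqrt{\ln n}\rceil,\qquad b=\exp(\ln^{2/3}n).$$
Then $np\ge n^\gamma$. A cycle is *short* if its length lies in $[2,L+2]$.

We begin with the graph rather than with the colourings, and consider the following reference experiment.

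- **R1.** Draw $\mathcal G$, conditioned on being $k$-colourable.
- **R2.** Draw $r$ independent uniform $k$-colourings of $\mathcal G$. Let $x_v\in\mathbb Z_k^r$ be the resulting label of $v$.
- **R3.** Put each isolated vertex into a set $F$ independently with probability $1/2$.

By (1.1) the conditioning in R1 does not affect statements that hold w.h.p. Let $K$ be the union of the short cycles and let $B$ be its vertex set.

The labels $x_v$ are not independent. We will show, however, that outside $B$ no label is much more likely than a uniform one, given its predecessors. Such labels can be selected from an independent uniform sequence with very few rejections. The rejected labels go to the vertices of $F$, which have no edges to respect.

Formally, let $\mathcal F_0$ be generated by $(F,K,x_B)$. Let $\mathcal F_v$ be generated by $\mathcal F_0$ and the labels $x_u$ with $u\le v$, $u\notin F$. For $v\notin F\cup B$ set
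$$f_v(y)=k^r\,\mathbb P[x_v=y\mid\mathcal F_{v-1}].$$

**Proposition 2.1.** *For every fixed $\delta>0$, w.h.p. $f_v(x_v)\le1+\delta$ for all $v\notin F\cup B$.*

We prove this in Section 5, after preparations in Sections 3 and 4. The short cycles are treated in Section 6, where we prove the next two statements. A labelling of a graph is *proper* if adjacent vertices have compatible labels.

**Proposition 2.2.** *W.h.p. $K$ is a union of vertex-disjoint cycles and $|B|\le b$. The distribution of $(F,K,x_B)$ changes by $o(1)$ if $x_B$ is replaced by a fresh uniformly random proper labelling of $K$.*

**Proposition 2.3.** *There is $\varepsilon>0$ such that the following holds for large $n$ and all $2\le l\le L+2$ with $l\notin\mathcal L(c)$. From $\lceil n^{1-\varepsilon}\rceil$ independent uniform labels one can select $l$, at distinct positions, whose joint distribution is within $n^{-\varepsilon/2}$ of that of a uniform proper labelling of the $l$-cycle.*

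*Proof of Theorem 1.2 (1).* Let $\Lambda(d)=\sum_{l\in\mathcal L(c)}d^l/(2l)$. Let $\mathcal O$ be the event that $\mathcal G$ has no cycle with length in $\mathcal L(c)$. It belongs to $\mathcal F_0$, and its probability tends to $e^{-\Lambda(d)}>0$. Hence Propositions 2.1 and 2.2 remain true given $\mathcal O$.

The input is a sequence $X_1,\dots,X_n$ of independent uniform labels, which we read from left to right. Fix a small $\delta>0$ and proceed as follows.

- **S1.** Draw $(F,K)$ from the reference distribution given $\mathcal O$, independently of the input.
- **S2.** Label each cycle of $K$ by applying Proposition 2.3 to a fresh block of the input.
- **S3.** Treat the vertices $v\notin F\cup B$ in increasing order. Evaluate $f_v$ at the data generated so far. Choose a function $f_v'$ with average $1$ and $f_v\mathbf 1\{f_v\le1+\delta\}\le f_v'\le1+\delta$. Read fresh labels $X_i$, accepting each with probability $f'_v(X_i)/(1+\delta)$, and give the first accepted one to $v$.
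- **S4.** Draw a graph from the reference distribution given the generated value of $\mathcal F_n$. Move each $v\notin F$ to the position at which its label was read, and move $F$ to the remaining positions.

If a step cannot be carried out, return the empty graph. Since the vertices of $F$ are isolated, the input is always a proper labelling of the graph returned.

Suppose for the moment that the input is infinite. In S3 the label of $v$ has density $f'_v$. So, given $\mathcal F_0$, every sequence of labels that obeys the bound of Proposition 2.1 is at least as likely as in the reference experiment. Together with Propositions 2.2 and 2.3, this shows that the graph drawn in S4 is within $o(1)$ of $\mathcal G$ given $\mathcal O$.

W.h.p. S2 reads $o(n)$ labels. Each vertex in S3 reads an independent geometric number of labels with mean $1+\delta$. Moreover, $|F|\ge e^{-d}n/3$ w.h.p. Hence $n$ labels suffice w.h.p. if $\delta$ is small.

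Thus the isomorphism class of the output has the desired distribution, up to $o(1)$. Now permute the input at random beforehand and undo the permutation at the end. This makes the output distribution invariant under permutations, so the labelled output is also within $o(1)$ of $\mathcal G$ given $\mathcal O$.

Finally, run this scheme with $d'\in(d,d_{k,\mathrm{cond}})$ in place of $d$, and keep $m$ random edges of the underlying simple graph. Applied to the unconditioned multigraph, this thinning succeeds w.h.p. and yields $G(n,m)$. The event $\mathcal O$ implies the corresponding event for the thinned graph, and the two probabilities tend to $e^{-\Lambda(d')}$ and $e^{-\Lambda(d)}$. So the output is within $1-e^{\Lambda(d)-\Lambda(d')}+o(1)$ of the conditioned $G(n,m)$. Let $d'\downarrow d$ sufficiently slowly. ∎

*Proof of Theorem 1.1.* The upper bound for $c<c_\infty$ follows from Theorem 1.2 (1). For the lower bound, recall that every output is a subgraph of $H$. An odd $l$-cycle has $(k-1)^l-(k-1)$ colourings, so the expected number of $l$-cycles in $H$ is at most $n^le^{-rl/c_l}$. This is $o(1)$ if $c>c_l$. Hence w.h.p. the output has no cycle with length in $\mathcal L(c)$, whereas $G(n,m)$ has one with probability $1-e^{-\Lambda(d)}+o(1)$. If $c>c_\infty$, then $\mathbb E\,e(H)\le n^2(1-1/k)^r=o(n)$, so w.h.p. the output has fewer than $m$ edges. ∎

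*Proof of Theorem 1.2 (2).* By Theorem 1.3, w.h.p. $G(n,m)$ lies in the set $\mathcal S$ of $m$-edge graphs with $Y\le e^{-\varepsilon m}$. We have $|\mathcal S|\le\exp(m\ln n+O(n))$. So the probability that the input is a proper labelling of some member of $\mathcal S$ is at most
$$\exp\big(m(\ln n-r/c_\infty-\varepsilon r)+O(n)\big).$$
This tends to zero if $c>c^*=(1/c_\infty+\varepsilon)^{-1}$. ∎

## 3. The moment computation

Fix $j\ge1$ and let $\Gamma=\mathbb Z_k^j$. We regard $j$ maps $[n]\to\mathbb Z_k$ as one vector $\xi\in\Gamma^n$ and write $\rho_\xi(f)=\frac1n\sum_uf(\xi_u)$. For a character $\chi$ of $\Gamma$, let $|\chi|$ be the number of coordinates on which it depends. Define
$$D(\xi)^2=\sum_{\chi\ne1}|\rho_\xi(\chi)|^2,\qquad Q(\xi)=\sum_{\chi\ne1}\theta^{|\chi|}|\rho_\xi(\chi)|^2,\qquad\mathcal R=\{\xi:D(\xi)\le n^{-2/5}\}.$$
We have $Q\le\theta^2D^2$, and $Q\le0$ if $j=1$. By Parseval's identity, $\rho_\xi(f)$ differs from the average of $f$ over $\Gamma$ by at most $D(\xi)\|f\|_\infty$.

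Extend $T$ to $\Gamma$ as a product over coordinates. Then $T(a,a')=\sum_\chi\theta^{|\chi|}\chi(a)\bar\chi(a')$, and so $\sum_{u,v}T(\xi_u,\xi_v)=n^2(1+Q(\xi))$.

Let $\mathcal G_\xi$ be the multigraph with $\mathrm{Po}(T(\xi_u,\xi_v)d/n)$ edges between $u$ and $v$, independently for all pairs. Tilting the Poisson variables gives
$$\mathbb E\big[Y(\mathcal G)^j\langle f(\mathcal G,\xi)\rangle_{\mathcal G}\big]=\sum_\xi\nu(\xi)\,\mathbb Ef(\mathcal G_\xi,\xi),\qquad\nu(\xi)=k^{-jn}e^{d/2+dnQ(\xi)/2}.\tag{3.1}$$
For $A\subseteq\Gamma^n$ we put $Y_j(G,A)=Y(G)^j\langle\mathbf 1\{\xi\in A\}\rangle_G$. We first evaluate the contribution of $\mathcal R$ to (3.1), and then show that the rest can be discarded.

### 3.1. Near the uniform overlap

For $j\ge2$ let $\chi_i(a)=\zeta^{a_i-a_{i+1}}$, with indices modulo $j$. The product of $\chi_1,\dots,\chi_j$ is trivial, but no non-empty proper subfamily has trivial product.

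**Lemma 3.1.** *We have $\nu(\mathcal R)=\Theta(1)$, and there is $\beta>0$ with $\nu(n^{-2/5}<D\le\beta)\le\exp(-\Omega(n^{1/5}))$. Moreover,*
$$\sum_{\xi\in\mathcal R}\nu(\xi)\prod_{i=1}^j\rho_\xi(\chi_i)=O(n^{1-j})\qquad(j\ge2),\tag{3.2}$$
$$\sum_{\xi\in\mathcal R}\nu(\xi)\,n|\rho_\xi(\chi_1)|^2=\frac{\nu(\mathcal R)}{1-d\theta^2}+O(n^{-1/2})\qquad(j=2).\tag{3.3}$$

*Proof.* By the relative entropy bound, a uniform $\xi$ has a given empirical distribution with probability at most $\exp(-nD^2(1/2-O(D)))$. There are polynomially many empirical distributions, and $d\theta^2<1$. This gives the statement about $\beta$.

Let $M=|\Gamma|$. Write the empirical distribution as $(1+w(a)/\sqrt n)/M$, where $\sum_aw(a)=0$, and put $\hat w(\chi)=M^{-1}\sum_aw(a)\chi(a)$. Then $\rho_\xi(\chi)=\hat w(\chi)/\sqrt n$ for $\chi\ne1$, and
$$P_s(w):=\frac1M\sum_aw(a)^s=\sum_{\psi_1\cdots\psi_s=1}\hat w(\psi_1)\cdots\hat w(\psi_s).\tag{3.4}$$
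On $\mathcal R$ we have $\|w\|_\infty=O(n^{1/10})$. By Stirling's series, the $\nu$-mass of the vectors $\xi$ with a given such $w$ is a factor $\Theta(n^{(1-M)/2})$, independent of $w$, times
$$\exp\Big(-q(w)+\sum_{s=3}^{s_0}a_sP_s(w)+O(n^{-j})\Big),\qquad q(w)=\frac12\sum_{\chi\ne1}\big(1-d\theta^{|\chi|}+a_2\big)|\hat w(\chi)|^2.$$
Here $s_0$ depends only on $j$. The coefficients do not depend on $w$ and satisfy $a_2=O(1/n)$ and $a_s=O(n^{1-s/2})$ for $s\ge3$. The form $q$ is positive definite, uniformly in large $n$.

The sum over $s$ is $O(n^{-1/5})$ on $\mathcal R$, so we may replace its exponential by a Taylor polynomial of bounded degree. The vectors $w$ lie on a translate of a fixed lattice scaled by $n^{-1/2}$. Extending the summation to this whole translate costs $\exp(-\Omega(n^{1/5}))$. By Poisson summation, replacing the sum by an integral costs $e^{-\Omega(n)}$. Thus for each fixed polynomial $P$,
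$$\sum_{\xi\in\mathcal R}\nu(\xi)P(w)=\kappa_n\sum_{h\le h_0}\frac1{h!}\sum_{3\le s_1,\dots,s_h\le s_0}a_{s_1}\cdots a_{s_h}\,\mathbb E_q\big[P\,P_{s_1}\cdots P_{s_h}\big]+O(n^{-j}).\tag{3.5}$$
Here $h_0$ is a constant, $\kappa_n=\Theta(1)$ does not depend on $P$, and $\mathbb E_q$ refers to the Gaussian density proportional to $e^{-q}$. Under this density $\mathbb E_q[\hat w(\chi)\hat w(\psi)]=0$ unless $\chi\psi=1$, and $\mathbb E_q|\hat w(\chi)|^2=(1-d\theta^{|\chi|}+a_2)^{-1}$ for $\chi\neq1$. Taking $P=1$ and $P=|\hat w(\chi_1)|^2$ gives $\nu(\mathcal R)=\kappa_n+O(n^{-1/2})$ and (3.3).

Now take $P=\prod_i\hat w(\chi_i)$, insert (3.4) and apply Wick's formula. A pairing defines a multigraph with $j$ leaves, one for each $\chi_i$, and $h$ further vertices of degrees $s_1,\dots,s_h$. If the pairing contributes, then in each component the characters of the leaves have trivial product. So all leaves lie in one component.

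This component has at most one more vertex than it has edges, which gives $\sum_i(s_i-2)\ge j-2$. Hence every non-zero term in (3.5) is $O(n^{1-j/2})$. Dividing by $n^{j/2}$ yields (3.2). ∎

### 3.2. Discarding the other overlaps

**Proposition 3.2.** *There is a set $\mathcal A_j$ of multigraphs with $\mathbb P[\mathcal G\notin\mathcal A_j]\le e^{-\Omega(n)}$ such that, uniformly for $|f|\le1$,*
$$\mathbb E\big[\mathbf 1\{\mathcal G\in\mathcal A_j\}Y(\mathcal G)^j\langle f(\mathcal G,\xi)\rangle_{\mathcal G}\big]=\sum_{\xi\in\mathcal R}\nu(\xi)\,\mathbb Ef(\mathcal G_\xi,\xi)+O\big(e^{-n^{1/6}}\big).$$
*In particular, by Markov's inequality,*
$$\mathbb P\big[Y_j(\mathcal G,\mathcal R^c)>e^{-n^{1/7}}\big]\le e^{-n^{1/7}}.\tag{3.6}$$

For the proof we soften the constraints. For $0<\lambda<1$ let
$$U_\lambda(G)=k^{-n}\sum_\tau\prod_{uv\in G}\big(1+\lambda\eta(\tau_u,\tau_v)\big).$$

**Lemma 3.3.** *Suppose that $Y_j(\mathcal G,\mathcal R)\ge1/n$ w.h.p. Then for all $\lambda\in(0,1)$ and $\varepsilon>0$ there is $\beta_0>0$ such that $\mathbb P[U_\lambda(\mathcal G_\xi)>e^{\varepsilon n}]\le e^{-\Omega(n)}$, uniformly for $D(\xi)\le\beta_0$.*

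*Proof.* We have $\mathbb EU_\lambda(\mathcal G)=k^{-n}\sum_\tau e^{\lambda d(1+nQ(\tau))/2}\le e^{d/2}$, so $U_\lambda(\mathcal G)\le n$ w.h.p. By the hypothesis and (3.1),
$$\sum_{\xi\in\mathcal R}\nu(\xi)\,\mathbb P[U_\lambda(\mathcal G_\xi)\le n]\ge\frac1{2n}.$$
Hence $\mathbb P[U_\lambda(\mathcal G_{\xi_0})\le n]=\Omega(1/n)$ for some $\xi_0\in\mathcal R$.

One edge changes $\ln U_\lambda$ by $O(1)$. Apply the Chernoff bound to the number of edges and Azuma's inequality given this number. It follows that for each fixed $t>0$, the variable $\ln U_\lambda(\mathcal G_\xi)$ deviates from its mean by more than $tn$ with probability $e^{-\Omega(n)}$, uniformly in $\xi$. Therefore $\mathbb E\ln U_\lambda(\mathcal G_{\xi_0})\le o(n)$.

If $D(\xi)\le\beta_0$, then up to a permutation $\xi$ and $\xi_0$ differ in at most $\beta_0n$ places. The two graphs can then be coupled so that they differ in $O(\beta_0n)$ edges on average. So $\mathbb E\ln U_\lambda(\mathcal G_\xi)\le\varepsilon n/2$ for small $\beta_0$, and concentration completes the proof. ∎

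**Lemma 3.4.** *For all $j\ge1$ and $\beta>0$ we have $Y_j(\mathcal G,\{D>\beta\})\le e^{-\Omega(n)}$ with probability $1-e^{-\Omega(n)}$.*

*Proof.* We may assume $\beta<1$, and we begin with $j=2$. The idea is that colourings correlated with a planted one gain weight when further planted edges are added, which Lemma 3.3 limits.

Choose $h>0$ with $d'=d+h<d_{k,\mathrm{cond}}$ and put
$$\alpha=\theta^2\beta^2/4,\qquad\lambda=(d+\alpha h)/d',\qquad\varepsilon=h\alpha^2/8.$$
For a single colouring $Q\le0$, so $\nu(\mathcal R^c)\le\exp(-\Omega(n^{1/5}))$ by the Chernoff bound. With (1.1), this verifies the hypothesis of Lemma 3.3 for $j=1$ at average degree $d'$. Take $\beta_0$ from that lemma, small enough that $3\beta_0^2\le\theta^2\beta^2/2$.

Fix $\sigma$ with $D(\sigma)\le\beta_0$ and let $A_\sigma=\{\tau:D(\tau)\le\beta_0,\ D(\sigma,\tau)>\beta\}$. For $\tau\in A_\sigma$,
$$\frac1{n^2}\sum_{u,v}T(\sigma_u,\sigma_v)\eta(\tau_u,\tau_v)=\theta D(\tau)^2+\theta^2\big(D(\sigma,\tau)^2-D(\sigma)^2-D(\tau)^2\big)\ge2\alpha.\tag{3.7}$$
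Let $G_1=\mathcal G_\sigma$, and let $G_2$ be an independent graph of the same kind with $h$ in place of $d$. Set
$$V=k^{-n}\sum_\tau\prod_{uv\in G_1}T(\tau_u,\tau_v)\prod_{uv\in G_2}\big(1+\alpha\eta(\tau_u,\tau_v)\big).$$
Given $G_1\cup G_2$, each edge belongs to $G_1$ independently with probability $d/d'$. So $\mathbb E[V\mid G_1\cup G_2]=U_\lambda(G_1\cup G_2)$. By Lemma 3.3 and Markov's inequality, $V\le e^{2\varepsilon n}$ with probability $1-e^{-\Omega(n)}$.

On the other hand, if $Y_1(G_1,A_\sigma)>0$, then Jensen's inequality gives
$$V\ge Y_1(G_1,A_\sigma)\exp\Big(\sum_{uv\in G_2}\big\langle\ln(1+\alpha\eta(\tau_u,\tau_v))\,\big|\,A_\sigma\big\rangle_{G_1}\Big).$$
Given $G_1$, the exponent is a compound Poisson sum with bounded terms. By (3.7), the inequality $\ln(1+\alpha\eta)\ge\alpha\eta-\alpha^2$ and $Q(\sigma)\le0$, its mean is at least $h\alpha^2n/2=4\varepsilon n$. So it exceeds $3\varepsilon n$ with probability $1-e^{-\Omega(n)}$. Comparing the two bounds on $V$, we get $Y_1(\mathcal G_\sigma,A_\sigma)\le e^{-\varepsilon n}$ with probability $1-e^{-\Omega(n)}$.

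Let $E(G)$ be the set of $\sigma$ with $D(\sigma)>\beta_0$ or $Y_1(G,A_\sigma)>e^{-\varepsilon n}$. By (3.1), $\mathbb EY_1(\mathcal G,E(\mathcal G))\le e^{-\Omega(n)}$ and $\mathbb EY(\mathcal G)\le e^{d/2}$. Since
$$Y_2(G,\{D>\beta\})\le Y(G)\big(2Y_1(G,E(G))+e^{-\varepsilon n}\big),$$
Markov's inequality settles the case $j=2$.

Now let $j$ be arbitrary. If $D(\xi)>\beta$, then $|\rho_\xi(\chi)|\ge t:=\beta k^{-j/2}$ for some $\chi\ne1$. Fix $\chi$ and a coordinate on which it depends, and fix the other $j-1$ colourings. The remaining colouring then lies in a set
$$A=\Big\{\sigma:\Big|\frac1n\sum_u\zeta^{s\sigma_u}g_u\Big|\ge t\Big\},\qquad s\in\mathbb Z_k\setminus\{0\},\quad|g_u|=1.$$
If $Y_1(G,A)>0$, then the matrix with entries $\frac1n\langle\zeta^{s(\sigma_u-\sigma_v)}\mid A\rangle_G$ has operator norm at least $t^2$. Its squared Frobenius norm is therefore at least $t^4$. This squared norm is the mean of $|\frac1n\sum_u\zeta^{s(\sigma_u-\tau_u)}|^2$ over independent colourings $\sigma,\tau\in A$. So a fraction at least $t^4/2$ of these pairs satisfies $D^2\ge t^4/2$. Summing over $\chi$ and the other colourings, we obtain
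$$Y_j(G,\{D>\beta\})\le k^j\,Y(G)^{j-1}\Big(2t^{-4}\,Y_2(G,\{D^2\ge t^4/2\})\Big)^{1/2}.$$
Now apply the case $j=2$, and Markov's inequality to $Y(\mathcal G)$. ∎

*Proof of Proposition 3.2.* Take $\beta$ from Lemma 3.1. By Lemma 3.4 there is $\kappa>0$ such that $\mathcal A_j=\{G:Y_j(G,\{D>\beta\})\le e^{-\kappa n}\}$ has probability at least $1-e^{-\kappa n}$. In view of (3.1), we have to bound two error terms.

First, Lemma 3.1 gives
$$\mathbb E[\mathbf 1\{\mathcal G\in\mathcal A_j\}Y_j(\mathcal G,\mathcal R^c)]\le\exp(-\Omega(n^{1/5})).$$
With (1.1), this also verifies the hypothesis of Lemma 3.3 for our $j$. Second,
$$\mathbb E[\mathbf 1\{\mathcal G\notin\mathcal A_j\}Y_j(\mathcal G,\mathcal R)]\le e^{-\kappa n/2}+\sum_{\xi\in\mathcal R}\nu(\xi)\,\mathbb P\big[Y(\mathcal G_\xi)>e^{\kappa n/(2j)}\big].$$
As $T\le(2-\lambda)(1+\lambda\eta)$, we have $Y(G)\le(2-\lambda)^{e(G)}U_\lambda(G)$. For $\xi\in\mathcal R$ we have $e(\mathcal G_\xi)\le dn$ with probability $1-e^{-\Omega(n)}$. So Lemma 3.3, with $\lambda$ close to $1$, shows that the last sum is $e^{-\Omega(n)}$. ∎

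## 4. Correlations

### 4.1. Pairs of vertices

Write $\eta_u=\eta(0,\sigma_u)$. By the symmetry between the colours, $\langle\eta_u\rangle_G=0$ and
$$C_G(u,v):=\langle\zeta^{\sigma_u-\sigma_v}\rangle_G=(k-1)\langle\eta_u\eta_v\rangle_G.$$
In particular, the matrix $C_G$ is positive semidefinite.

**Lemma 4.1.** *For every fixed $\varepsilon>0$, w.h.p. the matrices $C_{\mathcal G}$ and $C_{\mathcal G-v}$, $v\in[n]$, all have operator norm at most $n^\varepsilon$.*

*Proof.* We have $\|C_G\|^j\le\operatorname{tr}C_G^j=n^j\langle\prod_i\rho_\xi(\chi_i)\rangle_G$. So Proposition 3.2 and (3.2) give
$$\mathbb E\big[\mathbf 1\{\mathcal G\in\mathcal A_j\}Y(\mathcal G)^j\|C_{\mathcal G}\|^j\big]=O(n).$$
Taking $j$ large, we get $\mathbb P[Y(\mathcal G)\|C_{\mathcal G}\|>n^{\varepsilon/2}]=O(n^{-2})$. By (1.2) the same holds for each $\mathcal G-v$. Finally, w.h.p. $Y(\mathcal G)\geq1/\ln n$ and $Y(\mathcal G-v)\ge2^{-\deg v}Y(\mathcal G)\ge n^{-o(1)}$ for all $v$. ∎

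**Lemma 4.2.** *We have*
$$\mathbb E\Big[\mathbf 1\{\mathcal G\in\mathcal A_2\}Y(\mathcal G)^2\sum_{u,v:\ \operatorname{dist}(u,v)>L}C_{\mathcal G}(u,v)^2\Big]=O\big(n(d\theta^2)^L\big).$$

*Proof.* Let $j=2$ and $\chi=\chi_1$, so that $C_G(u,v)^2=\langle\chi(\xi_u)\bar\chi(\xi_v)\rangle_G$. We apply Proposition 3.2. By (3.3), the sum over all pairs $u,v$ contributes $n\nu(\mathcal R)/(1-d\theta^2)+O(\sqrt n)$. It remains to subtract the pairs at distance at most $L$.

Fix $\xi\in\mathcal R$. For $u\ne v$ let $N_l(u,v)$ count the $u$–$v$ paths of length $l$ in $\mathcal G_\xi$, and let $N=\sum_{l\le L}N_l$. Then $0\le N-\mathbf 1\{N>0\}\le N(N-1)$. The union of two distinct $u$–$v$ paths has at least as many edges as vertices, and there are $L^{O(L)}$ possible shapes. Hence $\sum_{u\ne v}\mathbb E[N(N-1)]\le L^{O(L)}=n^{o(1)}$.

Summing over the inner vertices of a path and using $D(\xi)\le n^{-2/5}$, we find for $l\le L$ that
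$$\mathbb EN_l(u,v)=\frac{d^l}n\sum_\psi\theta^{l|\psi|}\psi(\xi_u)\bar\psi(\xi_v)+O(n^{-7/5+o(1)}).$$
Multiply by $\chi(\xi_u)\bar\chi(\xi_v)$ and sum over $u\ne v$. The main term comes from $\psi=\bar\chi$, and the result is $n(d\theta^2)^l+O(n^{3/5+o(1)})$. The diagonal contributes $n$. So the close pairs account for $n\nu(\mathcal R)\sum_{l=0}^L(d\theta^2)^l+O(n^{2/3})$. As $(d\theta^2)^L=n^{-o(1)}$, the lemma follows. ∎

### 4.2. Neighbourhoods

For a sequence or set $S=(u_1,\dots,u_s)$ of vertices let
$$\omega_G(S)=\Big\langle\prod_{a=1}^s(1+\eta_{u_a})\Big\rangle_G\in[0,2^s].$$
This is $(1+z)^s$ times the probability that $S$ avoids the colour $0$. If $\partial v$ lists the neighbours of $v$ with multiplicity, then
$$Y(G)=Y(G-v)\,\omega_{G-v}(\partial v).\tag{4.1}$$
Note that $v\notin B$ if and only if the entries of $\partial v$ are pairwise at distance greater than $L$ in $\mathcal G-v$.

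**Lemma 4.3.** *W.h.p. $|\omega_{\mathcal G-v}(\partial v)-1|\le r^{-2}$ for all $v\notin B$.*

*Proof.* By (1.1) and (1.2), w.h.p. $Y(\mathcal G)\ge1/\ln n$ and $\mathcal G-v\in\mathcal A_2$ for all $v$. Suppose that this holds and that $v\notin B$ violates the bound. Write $G'=\mathcal G-v$ and $\partial v=(u_1,\dots,u_s)$. Expanding the product in $\omega_{G'}$, and using (4.1) and the Cauchy–Schwarz inequality, we get
$$1\le r^4\ln^2n\cdot8^s\,\mathbf 1\{G'\in\mathcal A_2\}Y(G')^2\sum_{A\subseteq[s],\,|A|\ge2}\Big\langle\prod_{a\in A}\eta_{u_a}\Big\rangle_{G'}^2,$$
where the terms with $|A|=2$ are restricted to pairs at distance greater than $L$.

We bound the expectation of the right-hand side. Given $G'$, the number $s$ is Poisson with mean at most $d$, and the $u_a$ are independent and uniform on $[n]\setminus\{v\}$. Making them uniform on $[n]$ costs a factor of at most $2^s$.

A term with $|A|\ge3$ then averages to $\langle\rho_\xi(f)^{|A|}\rangle_{G'}\le\langle D^3\rangle_{G'}$, where $j=2$ and $f(a_1,a_2)=\eta(0,a_1)\eta(0,a_2)$. By Proposition 3.2 and (1.2), its expectation with the weight $\mathbf 1\{G'\in\mathcal A_2\}Y(G')^2$ is $O(n^{-6/5})$. For $|A|=2$, Lemma 4.2 gives $O((d\theta^2)^L/n)$ instead. Since $\mathbb E[32^s]=O(1)$, the expected number of violating vertices is
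$$O\big(\ln^6n\cdot(n^{-1/5}+(d\theta^2)^L)\big)=o(1).\qquad∎$$

**Lemma 4.4.** *Let $s$ be fixed, let $G$ be $k$-colourable and let $S$ have length $s$. Then $\omega_G(S,u)\le(1+z)\omega_G(S)$ for all $u$. If $\omega_G(S)\ge1/2$, then $|\omega_G(S,u)/\omega_G(S)-1|\le r^{-3}$ for all but $O(r^6\|C_G\|)$ vertices $u$.*

*Proof.* The first claim is clear. Let $E$ be the event that $S$ avoids the colour $0$. Its probability is at least $2^{-s-1}$, and $\omega_G(S,u)/\omega_G(S)=1+\langle\eta_u\mid E\rangle_G$. For every real unit vector $(t_u)$,
$$\Big(\sum_ut_u\langle\eta_u\mid E\rangle_G\Big)^2\le2^{s+1}\Big\langle\Big(\sum_ut_u\eta_u\Big)^2\Big\rangle_G\le2^{s+1}\|C_G\|.$$
Hence $\sum_u\langle\eta_u\mid E\rangle_G^2\le2^{s+1}\|C_G\|$. ∎

## 5. The label of a single vertex

We return to the reference experiment. For $y\in\mathbb Z_k^r$ let $N(y)$ be the set of vertices $u$ such that $x_u$ is compatible with $y$.

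### 5.1. Counting compatible vertices

**Lemma 5.1.** *W.h.p. $\big||N(y)|/(np)-1\big|\le n^{-\gamma/10}$ for all $y$.*

*Proof.* Fix an even $t$ with $\gamma t/10>1+c\ln k$. By Lemma 4.1, (3.6) and (1.1), we may condition on a graph $G$ such that $\|C_G\|\le n^{\gamma^2/2}$ and $\langle D^t\rangle_G=O(n^{-2t/5})$ for every $j\le2t$. By symmetry the distribution of $|N(y)|$ does not depend on $y$, so let $y=0$.

Let $u_1,\dots,u_t$ be independent uniform vertices, and let $\mathbb E_u$ denote the average over them. Put $r'=(1+\gamma)r$, so that $(1+z)^{r'}\le n^{1-\gamma^2}$. If $\omega_G(S)<1/2$, then $\omega_G(S,u)\le1$. Therefore Lemma 4.4 gives
$$\mathbb E_u\,\omega_G(u_1,\dots,u_{s+1})^{r'}\le1+\Big((1+r^{-3})^{r'}+O(r^6n^{-\gamma^2/2})\Big)\,\mathbb E_u\,\omega_G(u_1,\dots,u_s)^{r'}.$$
Let $\omega_*\ge1$ be the maximum of $\omega_G$ over all subsequences of $(u_1,\dots,u_t)$. By induction, $\mathbb E_u\,\omega_*^{r'}=O(1)$.

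Write $\eta_u^{(i)}$ for $\eta_u$ evaluated in the $i$th colouring. By telescoping,
$$\frac{|N(0)|}{np}-1=\frac1n\sum_u\sum_{i=1}^r\eta_u^{(i)}\prod_{i'<i}\big(1+\eta_u^{(i')}\big).$$
Raise this to the power $t$ and average over the colourings. We obtain $r^t$ terms, indexed by $(i_1,\dots,i_t)$, of the form
$$\mathbb E_u\prod_{i=1}^r\Big\langle\prod_{a:\,i_a=i}\eta_{u_a}\prod_{a:\,i_a>i}(1+\eta_{u_a})\Big\rangle_G.$$
Each factor with $i\notin\{i_1,\dots,i_t\}$ lies in $[0,\omega_*]$. Let $g$ be the product of the other factors, so that $g=O(1)$.

We can write $g^2=\langle\prod_a\varphi_a(\xi_{u_a})\rangle_G$ using at most $2t$ colourings. Each $\varphi_a$ is a bounded product of functions of single coordinates, at least one of which is $\eta(0,\cdot)$. So $\varphi_a$ has average zero, and
$$\mathbb E_ug^2=\Big\langle\prod_a\rho_\xi(\varphi_a)\Big\rangle_G=O(n^{-2t/5}).$$
Since $(1+\gamma)/\gamma\ge2$, Hölder's inequality bounds the absolute value of our term by
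$$\mathbb E_u\big[|g|\,\omega_*^r\big]\le\big(\mathbb E_u|g|^{(1+\gamma)/\gamma}\big)^{\gamma/(1+\gamma)}\big(\mathbb E_u\,\omega_*^{r'}\big)^{1/(1+\gamma)}=O(n^{-\gamma t/5}).$$
By Markov's inequality, the claim fails for a given $y$ with probability $O(r^tn^{-\gamma t/10})=o(k^{-r})$. ∎

### 5.2. Proof of Proposition 2.1

Let $\mathcal H_v\supseteq\mathcal F_{v-1}$ be generated by $\mathcal F_0$, the graph $\mathcal G-v$ and all labels $x_u$ with $u\ne v$. Let $I_v$ be the set of isolated vertices of $\mathcal G-v$ other than $v$, and let $N_v(y)=N(y)\setminus(F\cup\{v\})$.

Let $\mathcal E_v\in\mathcal H_v$ be the event that $\mathcal G-v$ has maximum degree at most $\ln n$, that $\|C_{\mathcal G-v}\|\le n^{\gamma/2}$, and that
$$\Big|\frac1{np}\sum_{u\in N_v(y)}\big(1+\mathbf 1\{u\in I_v\}\big)-1\Big|\le\frac1{\ln n}\qquad\text{for all }y.\tag{5.1}$$
W.h.p. all the events $\mathcal E_v$ occur. To verify (5.1), give weight $0$ to the vertices of $F$, weight $2$ to the other isolated vertices of $\mathcal G$, and weight $1$ to the rest. Given the graph and the labels, these weights are independent with mean $1$. By Lemma 5.1 and Hoeffding's inequality, w.h.p. every $N(y)$ has total weight $(1+O(n^{-\gamma/10}))np$. The sum in (5.1) differs from this total by $O(\ln n)$.

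Suppose that $v\notin F\cup B$, and condition on $\mathcal H_v$. The possible values of $(\partial v,x_v)$ are exactly the pairs $(S,y)$ in which $S\subseteq N_v(y)$ and the elements of $S$ are pairwise at distance greater than $L$ in $\mathcal G-v$.

An outcome of R1–R3 with graph $G$ has probability proportional to $\mathbb P[\mathcal G=G]\,Z_k(G)^{-r}\,2^{-\mathrm{iso}(G)}$, where $\mathrm{iso}(G)$ is the number of isolated vertices. So by (4.1) the conditional probability of a possible pair $(S,y)$ is proportional to
$$W(S)=\Big(\frac d{np}\Big)^{|S|}\,2^{|S\cap I_v|-\mathbf 1\{S=\emptyset\}}\,\omega_{\mathcal G-v}(S)^{-r}.$$
Call $S$ *regular* if it obeys the distance condition and $|\omega_{\mathcal G-v}(S)-1|\le r^{-2}$. We claim that on $\mathcal E_v$, uniformly in $y$,
$$\sum_{S\subseteq N_v(y)\text{ regular}}W(S)=e^d-\tfrac12+o(1).\tag{5.2}$$

For regular $S$ the last factor of $W(S)$ is $1+o(1)$. Summing the other factors over all subsets of $N_v(y)$ and using (5.1) gives the upper bound.

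For the lower bound, fix $s\ge1$ and choose $u_1,\dots,u_s\in N_v(y)$ one at a time. At each step avoid the vertices within distance $L$ of earlier choices, as well as the exceptional vertices of Lemma 4.4. This excludes at most $n^{\gamma/2+o(1)}=o(np)$ vertices, and the resulting set is regular. So the regular sets of size $s$ have total weight at least $d^s/s!-o(1)$. The empty set has weight $1/2$, and (5.2) follows.

Since (5.2) holds for all $k^r$ labels $y$, on $\mathcal E_v\cap\{v\notin F\cup B\}$ we have
$$\mathbb P[x_v=y,\ \partial v\text{ is regular}\mid\mathcal H_v]\le(1+o(1))k^{-r}.\tag{5.3}$$
Let $\mathcal E$ be the event that all $\mathcal E_v$ occur and that $\partial v$ is regular for all $v\notin B$. By Lemma 4.3, $\mathbb P[\mathcal E]=1-o(1)$. Averaging (5.3) gives $\mathbb P[x_v=y,\ \mathcal E\mid\mathcal F_{v-1}]\le(1+o(1))k^{-r}$ for $v\notin F\cup B$. By Bayes' rule, this means that
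$$f_v(x_v)\,\mathbb P[\mathcal E\mid\mathcal F_v]\le1+o(1).$$
Finally, apply Doob's maximal inequality to the martingale $\mathbb P[\mathcal E^c\mid\mathcal F_v]$. It shows that $\min_v\mathbb P[\mathcal E\mid\mathcal F_v]\to1$ in probability. ∎

## 6. Labelling short cycles

### 6.1. Proof of Proposition 2.2

The expected number of connected subgraphs with at most $2L+5$ edges and more edges than vertices is $L^{O(L)}/n=o(1)$. So w.h.p. the short cycles are vertex-disjoint and $\mathcal G[B]=K$. Also $\mathbb E|B|\le e^{O(L)}=o(b)$.

Let $G'=\mathcal G-B$. Apply (3.6) and (1.2), with a union bound over all vertex sets of size at most $b$. This shows that $Y_2(G',\mathcal R^c)\le e^{-n^{1/7}}$ w.h.p. Further, $Y(G')\ge2^{-b\ln n}/\ln n$ w.h.p. Hence w.h.p., for pairs $\xi$ of colourings,
$$\langle\mathbf 1\{D(\xi)>n^{-2/5}\}\rangle_{G'}\le e^{-n^{1/8}}.\tag{6.1}$$

Condition on $K=\mathcal G[B]$ and on $G'$, assuming these properties and that $G'$ has maximum degree at most $\ln n$. The edges between $B$ and its complement then have independent $\mathrm{Po}(d/n)$ multiplicities, conditioned on creating no further short cycle. Such a cycle requires two of these edges to end within distance $L$ of each other in $G'$. This has probability $O(b^2(\ln n)^{L+1}/n)=o(1)$, so we may drop the conditioning.

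Let $\mu$ be the uniform distribution on the $k$-colourings of $K$. A uniform colouring of $\mathcal G$ induces the colouring $\tau$ on $K$ with probability proportional to
$$\phi(\tau)=\Big\langle\prod_{vu\in\mathcal G:\ v\in B,\ u\notin B}T(\tau_v,\sigma_u)\Big\rangle_{G'}.$$
Averaging over the edges that leave $B$, we find for $j=1,2$ that
$$\mathbb E\,\phi(\tau)^j=\Big\langle\exp\Big(\frac dn\sum_{v\in B}\sum_{u\notin B}\Big(\prod_{i\le j}T(\tau_v,\sigma_i(u))-1\Big)\Big)\Big\rangle_{G'}.$$
The exponent is $O(b(D+b/n))$, and in particular $O(b)$. So by (6.1) both moments are $1+O(n^{-1/3})$, whence $\mathbb E|\phi(\tau)-1|=O(n^{-1/6})$.

The distance between the induced distribution and $\mu$ is at most $\sum_\tau\mu(\tau)|\phi(\tau)-1|$, which is at most $n^{-1/7}$ w.h.p. Given the graph, the $r$ colourings and $F$ are independent. As $rn^{-1/7}=o(1)$, the proposition follows. ∎

### 6.2. Proof of Proposition 2.3

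Let $c'$ be the smallest of the numbers $c_3,c_5,\dots$ that exceeds $c$. Then $e^{1/c'}\ge1+z$. Let $\mu$ be the uniform distribution on the $k$-colourings of the $l$-cycle. For a non-empty set $J$ of its vertices, let $g_J$ be the density of the marginal of $\mu$ on $J$ with respect to the uniform distribution on $\mathbb Z_k^J$. Norms refer to this uniform distribution.

**Claim 6.1.** *If $l\notin\mathcal L(c)$, then $\|g_J\|_2^2\le e^{|J|/c'}$.*

*Proof.* Put $T_h(a,a')=1+\theta^h(k\mathbf 1\{a=a'\}-1)$, and note that $\delta_l=(k-1)\theta^l$. If $J$ cuts the cycle into arcs of lengths $l_1,\dots,l_t$, then
$$g_J(\tau)=\frac1{1+\delta_l}\prod_{i=1}^tT_{l_i}(\tau_i,\tau_{i+1}),\qquad\|g_J\|_2^2=\mathbb E_\mu\,g_J,$$
where $\tau_{t+1}=\tau_1$. We always have $0\le T_h\le1+z$. This settles even $l$, for which $\delta_l>0$. If $l$ is odd and $t=l$, then $\mathbb E_\mu g_J=e^{l/c_l}\le e^{l/c'}$.

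Suppose that $l$ is odd and $t<l$. Then some arc has length $h\ge2$. If $h\ge3$, then $T_h\le1+z^3$. If $h=2$, then the ends of the arc agree with $\mu$-probability $z(1+\delta_{l-2})/(1+\delta_l)\le z$. So $\mathbb E_\mu T_2\le1+z^2(kz-1)=1+z^3$. In both cases, since $\delta_l\ge-z^2$ and $z\le1/2$,
$$\mathbb E_\mu\,g_J\le(1+z)^{t-1}\,\frac{1+z^3}{1-z^2}\le(1+z)^t.\qquad∎$$

Let $3\varepsilon=1-c/c'$ and $M=\lceil n^{1-\varepsilon}\rceil$. Let $R$ count the ordered $l$-tuples of distinct positions in $[M]$ whose labels form a proper labelling of the cycle. We select one of these tuples uniformly at random, or an arbitrary tuple if $R=0$.

If the distribution of the $M$ labels is reweighted by $R/\mathbb ER$, then the selected labelling is exactly uniform among the proper ones. So the error is at most $\mathbb E|R/\mathbb ER-1|$.

Consider two tuples that share exactly $t$ positions, which occupy the vertex sets $J$ and $J'$ of the two cycles. Condition on the shared labels and apply the Cauchy–Schwarz inequality and Claim 6.1. The probability that both tuples are proper is then at most the product of the individual probabilities times
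$$\big(\|g_J\|_2\|g_{J'}\|_2\big)^r\le n^{(1-3\varepsilon)t}.$$
Two random tuples share $t$ positions with probability at most $(2l^2/M)^t$. Consequently,
$$\frac{\mathbb ER^2}{(\mathbb ER)^2}\le1+\sum_{t\ge1}\big(2l^2n^{-2\varepsilon}\big)^t=1+O(L^2n^{-2\varepsilon}).$$
Hence $\mathbb E|R/\mathbb ER-1|=O(Ln^{-\varepsilon})$, which is at most $n^{-\varepsilon/2}$ for large $n$. ∎

## References

[1] D. Achlioptas, A. Coja-Oghlan: Algorithmic barriers from phase transitions. Proc. 49th FOCS (2008).

[2] D. Achlioptas, H. Jia, C. Moore: Hiding satisfying assignments: two are better than one. arXiv:cs/0503046.

[3] A. Ahmadi, K. Banihashem, I. Gholami, M. T. Hajiaghayi, J. Olkowski: Quiet planting for $k$-SAT, multiple solutions of arbitrary geometry. arXiv:2606.15979.

[4] K. Bangachev, G. Bresler: Sandwiching random geometric graphs and Erdős–Rényi with applications: sharp thresholds, robust testing, and enumeration. arXiv:2408.00995.

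[5] V. Bapst, A. Coja-Oghlan, C. Efthymiou: Planting colourings silently. arXiv:1411.0610.

[6] V. Bapst, A. Coja-Oghlan, S. Hetterich, F. Raßmann, D. Vilenchik: The condensation phase transition in random graph coloring. Communications in Mathematical Physics 341 (2016).

[7] Z. Chen, C. Wang, X. Zhang: Zero-freeness for random regular graphs up to the replica symmetry breaking threshold. arXiv:2610.40510.

[8] A. Coja-Oghlan, T. Kapetanopoulos, N. Müller: The replica symmetric phase of random constraint satisfaction problems. Combinatorics, Probability and Computing 29 (2020). Theorem numbers refer to arXiv:1802.09311.

[9] A. Coja-Oghlan, F. Krzakala, W. Perkins, L. Zdeborová: Information-theoretic thresholds from the cavity method. Advances in Mathematics 333 (2018).

[10] F. Krzakala, L. Zdeborová: Hiding quiet solutions in random constraint satisfaction problems. arXiv:0901.2130.

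[11] Z. Li, S. Shao, K. Shi, K. Yang: Zero-freeness and approximate counting for Potts antiferromagnets on sparse Erdős–Rényi random graphs under condensation. arXiv:2612.39532.

[12] S. Liu, S. Mohanty, T. Schramm, E. Yang: Testing thresholds for high-dimensional sparse random geometric graphs. arXiv:2111.11316.

[13] F. Raßmann: On the number of solutions in random graph $k$-colouring. Combinatorics, Probability and Computing 28 (2019).

[14] G. Zhou: Hiding solutions in model RB: forced instances are almost as hard as unforced ones. arXiv:2103.06649.
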